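# Memoryless Distributed Integer Balancing with Logarithmic Packets in the Presence of Delays, Drops, Duplicates and Corrupted Initial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed computation of integer edge weights that lie in given intervals and balance a digraph. Neighbors communicate in both directions over links that may delay, drop, reorder and duplicate packets, and that initially contain arbitrary data. The only guarantee is that old packets eventually give way to newer ones. We present a deterministic algorithm for anonymous nodes that know an upper bound $N$ on the number of nodes and an upper bound $U$ on the weights. A node stores only the last packet received on each link. Packets have $O(\log(NU))$ bits. On a feasible instance, every execution reaches the same exact solution in a number of asynchronous rounds polynomial in $N$ and $\log U$. The method also minimizes separable convex integer costs in pseudo-polynomial time. We prove two lower bounds for deterministic algorithms in this model. Anonymous nodes need at least $\log_2N-2$ bits per packet, even with unlimited memory and weights in $\{1,2\}$. Memoryless algorithms whose packets converge need $\Omega(\log(NU))$ bits, even if the nodes have identifiers and know the topology.

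## I. INTRODUCTION

Many networked systems move a commodity along directed edges and are operated by controllers that communicate only with their neighbors. An assignment of weights, or flows, to the edges is *balanced* if the total entering each node equals the total leaving it. Balanced weights describe steady operation of transportation networks, and they underlie averaging algorithms on digraphs [2], [3]. When every flow must be an integer between a lower and an upper limit, finding such an assignment is the feasible circulation problem.

Distributed algorithms for real flows under interval constraints appear in [4]. For integer flows, Rikos and Hadjicostis [1] let each node pass its surplus to its edges in round-robin order. They give one algorithm for bounded delays, which transmits increments and needs all of them to arrive. They give another for random packet drops, which transmits flow values and completes each exchange within a time step. Both start from a prescribed state, and their running time is left open.

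A real link can exhibit both faults at once. It can also deliver a packet twice, or deliver packets left over from an earlier computation. The usual remedy is to number the packets and emulate a reliable link, but this has limits when packets have bounded length. Arbitrarily long sequences cannot then be sent over a link that reorders and duplicates [5]. Link protocols that recover from arbitrary initial data use unbounded numbers [6] or a known bound on the packets in transit [7].

Algorithms that tolerate such links directly are called totally asynchronous [8]. They are well understood for shortest paths and similar problems [8], [9]. For flows, the price relaxation of [10] needs strictly convex costs and converges asymptotically. The $\epsilon$-relaxation method [11] is exact and totally asynchronous, but its nodes maintain flows and prices that must be initialized consistently. Belief propagation is exact when the optimum is unique [12]. The self-stabilizing algorithm of [13] reads the current states of neighbors. One can also place the whole history of a synchronous algorithm in every packet [14], which for flow algorithms such as [15] takes polynomially many bits. We know of no earlier exact flow algorithm with packets of polylogarithmic length that tolerates all these link faults together with arbitrary initial data.

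In this paper we show that logarithmic packets suffice, provided the nodes know upper bounds on the network size and the limits. No memory is needed beyond one receive buffer per link. The main step is to express an exact integer flow through a local monotone map that has *exactly one* fixed point, even when the flow problem has many solutions. We also show that logarithmic length is necessary. For deterministic anonymous nodes and polynomially bounded limits, the optimal packet length in this model is therefore $\Theta(\log N)$, and memory can improve it by at most a constant factor.

Section II introduces the notation and the model, and Section III states the main theorem. Section IV presents the basic algorithm. Section V makes its running time logarithmic in $U$. Section VI proves the lower bounds, Section VII gives two examples, and Section VIII concludes.

## II. NOTATION AND BACKGROUND

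We write $[z]_0^1=\min\{1,\max\{0,z\}\}$. Vectors are compared componentwise.

### A. Graph-Theoretic Notions

Let $\mathcal G_d=(\mathcal V,\mathcal E)$ be a strongly connected digraph with $n\ge2$ nodes and $m\le n(n-1)$ edges. An edge leads from its *tail* to its *head*. The sets of edges entering and leaving node $v_j$ are $\mathcal E_j^-$ and $\mathcal E_j^+$, and $\mathcal D_j=|\mathcal E_j^-|+|\mathcal E_j^+|$. For $\mathcal S\subseteq\mathcal V$, the edges entering and leaving $\mathcal S$ form $\mathcal E_{\mathcal S}^-$ and $\mathcal E_{\mathcal S}^+$.

The edges incident to $v_j$ carry distinct local numbers $P_j(e)\in\{0,\dots,\mathcal D_j-1\}$, fixed arbitrarily. As in [1], communication is bidirectional. Each edge provides two *links*, one in each direction.

### B. Flow/Weight Balancing

Each edge has integer limits $0\le l_e\le u_e\le U$, where $U\ge1$. Real limits can first be rounded inward.

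**Definition 1.** The *balance* of $v_j$ under a flow assignment $f$ is
$$b_j=\sum_{e\in\mathcal E_j^-}f_e-\sum_{e\in\mathcal E_j^+}f_e .$$
The *total imbalance* is $\varepsilon=\sum_j|b_j|$. An integer assignment is *feasible* if it respects the limits and $\varepsilon=0$. An instance is feasible if it has such an assignment.

For every assignment and every $\mathcal S$,
$$\sum_{v_j\in\mathcal S}b_j=\sum_{e\in\mathcal E_{\mathcal S}^-}f_e-\sum_{e\in\mathcal E_{\mathcal S}^+}f_e. \tag{1}$$
In particular, the balances sum to zero.

We also allow convex costs. Raising $f_e$ from $l_e+i-1$ to $l_e+i$ costs an integer $\gamma_{e,i}\in[-C,C]$ that is nondecreasing in $i$. Costs are *linear* if $\gamma_{e,i}$ does not depend on $i$. Plain balancing is the case $C=0$.

### C. Modeling Delays, Packet Drops and Duplicates

At each step $k=0,1,\dots$, every node holds one packet per incoming link, namely the last one delivered. It sends one packet on each outgoing link and reports a flow for each incident edge. Packets are symbols of a finite alphabet $\Sigma$, and their length is $\log_2|\Sigma|$ bits.

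Each link initially contains finitely many arbitrary packets, regarded as sent at time $-1$. One of them is held at step $0$. At any step, a link may deliver any packet sent on it earlier, including one it has delivered before. Let $\sigma_\lambda[k]<k$ be the sending time of the packet held on link $\lambda$ at step $k$. The nodes do not know these times.

**Definition 2.** An execution is *admissible* if $\sigma_\lambda[k]\to\infty$ for every link $\lambda$. Put $k_0=0$. Let $k_{r+1}$ be the first step after $k_r$ from which every held packet was sent at time $k_r$ or later. The interval from $k_r$ to $k_{r+1}$ is an *epoch*, or asynchronous round.

Admissibility is the total asynchronism assumption of [8]. The next proposition converts epochs into steps when the two faults of [1] occur together.

**Proposition 1.** *Suppose packets are dropped independently, each with probability at most $q<1$. Suppose every other packet arrives, and all copies of any packet arrive within $\bar\tau$ steps of its sending time. Then the execution is admissible with probability one, and*
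$$\mathbb E[k_r]=O\!\left(r\Big(\bar\tau+\frac{\log(2m)}{1-q}\Big)\right).$$

*Proof.* Put $k_0'=0$ and $k'_{r+1}=k'_r+2\bar\tau+G_r$. Here $G_r$ is the number of steps, counted from $k'_r+\bar\tau$, until every link has been given a packet that is not dropped. Every link has an arrival after $k'_r+\bar\tau$ and by $k'_{r+1}$. Every arrival after $k'_r+\bar\tau$ was sent after $k'_r$. Hence $k_r\le k'_r$ by induction. Finally, $\mathbb E[G_r]\le\sum_{g\ge0}\min\{1,2mq^g\}=O(\log(2m)/(1-q))$. ∎

### D. Problem Formulation

Each node knows the limits, costs, directions and local numbers of its own edges. It also knows common integer bounds $N\ge n$, $U$ and $C$. These data and the program cannot be corrupted. All algorithms in this paper are deterministic.

An algorithm *solves the balancing problem* if, in every admissible execution on every feasible instance, the reported flows eventually stop changing, agree at the two ends of each edge, and are feasible. Nodes need not detect that this has happened. An algorithm is:

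1. *anonymous* if nodes with the same local data run the same program from the same state;
2. *memoryless* if what a node sends and reports depends only on its fixed data and the packets it currently holds;
3. *convergent* if, in the executions above, the packets sent also stop changing.

A memoryless algorithm has no variables other than packets. If it solves the problem, it therefore recovers from every transient fault.

## III. NECESSARY AND SUFFICIENT CONDITIONS

We first recall some classical facts. Suppose $f_e=l_e+i$. If $f_e<u_e$, edge $e$ has a *residual arc* from tail to head of cost $\gamma_{e,i+1}$. If $f_e>l_e$, it has a residual arc from head to tail of cost $-\gamma_{e,i}$.

**Theorem 1** (see [16]).

1. *An instance is feasible if and only if every $\mathcal S\subseteq\mathcal V$ satisfies*
$$\sum_{e\in\mathcal E_{\mathcal S}^-}l_e\le\sum_{e\in\mathcal E_{\mathcal S}^+}u_e. \tag{2}$$
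2. *A feasible assignment has minimum cost if and only if no simple cycle of residual arcs has negative cost.*
3. *If a real balanced assignment within the limits exists, then every linear cost attains its minimum over such assignments at an integer one.*

Our main result concerns the packet length needed to find a feasible assignment.

**Theorem 2.** *Consider the model of Section II for networks with at most $N$ nodes and limits at most $U$, where $N\ge3$ and $U\ge2$.*

*(a) An anonymous, memoryless, convergent algorithm solves the balancing problem with packets of $O(\log(NU))$ bits within $O(mN^5\log U)$ epochs. Its solution does not depend on the initial packets or on the behavior of the links.*

*(b) Every anonymous algorithm that solves the problem uses packets of at least $\log_2N-2$ bits, whatever its memory.*

*(c) Every memoryless convergent algorithm that solves the problem uses packets of $\Omega(\log(NU))$ bits, even if the nodes have identifiers and know $\mathcal G_d$.*

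Part (a) follows from Theorem 4, and parts (b) and (c) are proved in Section VI. If packets carry only flow values or flow changes, as in [1], the alphabet does not grow with the network. By (b), no anonymous algorithm of that kind solves the problem in the present model on networks of all sizes.

## IV. MEMORYLESS INTEGER FLOW BALANCING ALGORITHM

Each endpoint of an edge announces a counter, and the flow is determined by the difference of the two counters. A node sheds surplus by raising its counters in round-robin order. It recomputes them from zero at every step, and it stops just short of exact balance.

**Initialization.** None is required. The algorithm uses the constants
$$\delta=\frac1{2N},\qquad K=N(U+1),\qquad T=KC+U,\qquad H=N(T+1).$$
Thus $H=N(U+1)(NC+1)$. A packet is a multiple of $\delta$ in $[0,H]$.

**Iteration.**

*A. Counters.* A *height* of $v_j$ is a multiple $h$ of $\delta$ in $[0,\mathcal D_jH]$. Its *level* is $a=\lfloor h/\mathcal D_j\rfloor$, and its counter on an incident edge $e$ is
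$$c_{j,e}(h)=a+\big[h-a\mathcal D_j-P_j(e)\big]_0^1 .$$
As $h$ grows, the counters take turns rising by one unit. They have the following properties.

- **(C1)** Raising $h$ by $\delta$ raises exactly one counter, by $\delta$.
- **(C2)** All counters lie in $[a,a+1]$ and in $[0,H]$.
- **(C3)** All counters are integers, except possibly the one raised last. At $h=0$ and $h=\mathcal D_jH$, all are integers.

*B. Flows.* Let $z$ be the counter at the tail of $e$ minus the counter at its head. The fractional flow on $e$ is
$$\varphi_e(z)=l_e+\sum_{i=1}^{u_e-l_e}[z-t_{e,i}]_0^1,\qquad t_{e,i}=K\gamma_{e,i}+i-1 .$$
For $C=0$, this is $l_e+z$ projected onto $[l_e,u_e]$. The thresholds $t_{e,i}$ are strictly increasing integers, which gives two more properties.

- **(F1)** The function $\varphi_e$ is nondecreasing and maps integers to integers. Between consecutive multiples of $\delta$, it rises by $0$ or $\delta$.
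- **(F2)** We have $\varphi_e(z)=u_e$ for $z\ge T$, and $\varphi_e(z)=l_e$ for $z\le-T$.

*C. Selecting the height.* Let $y_e$ be the packet that $v_j$ holds from the other endpoint of $e$. At height $h$, its perceived balance is
$$\beta_j(h,y)=\sum_{e\in\mathcal E_j^-}\varphi_e\big(y_e-c_{j,e}(h)\big)-\sum_{e\in\mathcal E_j^+}\varphi_e\big(c_{j,e}(h)-y_e\big). \tag{3}$$
This is a multiple of $\delta$ and is nondecreasing in $y$. It falls by $0$ or $\delta$ when $h$ rises by $\delta$.

> **Algorithm 1: Memoryless Flow Balancing**
>
> At every step, each node $v_j$ does the following with the packets $y$ that it holds.
>
> 1. It sets $h_j$ to the least height with $\beta_j(h_j,y)\le\delta$. If there is none, it sets $h_j=\mathcal D_jH$.
> 2. It sends $c_{j,e}(h_j)$ along each incident edge $e$.
> 3. For each incident edge, it reports the value of $\varphi_e$ in (3) at height $h_j$, rounded to the nearest integer (upward in a tie).

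The reported flows respect the limits at all times.

**Remark 1.** The round-robin order comes from [1]. There a saturated edge is skipped, whereas here its counter keeps rising. The levels then act like the prices of [10], [11]; potentials that determine edge flows are also used as certificates in [18]. The tolerance $\delta$ is a form of the classical supply perturbation against degeneracy [19]. A small loss is similarly used in [20] to obtain a contraction for rotor walks. Here the tolerance combines with (C3) to exclude all fixed points but one.

**Theorem 3.** *On every instance, Algorithm 1 reaches the same packets and the same integer flows in all admissible executions, within $4mNH$ epochs. These flows minimize the total imbalance subject to the limits. If the instance is feasible, they form a feasible assignment of minimum cost. The alphabet has $2NH+1$ symbols.*

For plain balancing, this gives $2\log_2N+\log_2U+O(1)$ bits and $4mN^2(U+1)$ epochs.

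### A. Proof of Algorithm Completion

Let $X$ be the finite set of packet vectors, with one entry per link. Steps 1 and 2 define a map $F:X\to X$ from held packets to sent packets. Larger held packets give larger perceived balances, hence larger heights and counters. So $F$ is monotone.

At a fixed point of $F$, the two endpoints of each edge compute the same fractional flow $\hat f_e$. Let $\hat b_j$ be the resulting balances. Every node is of exactly one of three types:

- *low:* $h_j=0$ and $\hat b_j\le\delta$;
- *regular:* $h_j>0$ and $\hat b_j\le\delta$;
- *high:* $h_j=\mathcal D_jH$ and $\hat b_j>\delta$.

For a regular node, minimality of $h_j$ gives $\beta_j(h_j-\delta,y)\ge2\delta$. Hence $\hat b_j=\delta$, and the last rise of its height strictly increased its net outflow along one edge $e_j$. We say that $v_j$ *points* along $e_j$ to the other endpoint. By (C3) and (F1), an edge along which neither endpoint points carries an integer flow.

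**Proposition 2.** *At a fixed point, the pointers contain no cycle, including cycles of length two.*

*Proof.* Suppose there is a cycle. Let $\mathcal S$ be the set of nodes from which the pointers lead to it. All these nodes are regular, so their balances sum to $|\mathcal S|\delta\in(0,\tfrac12]$. No pointer enters or leaves $\mathcal S$. Thus every edge between $\mathcal S$ and its complement carries an integer flow. By (1), the same sum is an integer, a contradiction. ∎

**Proposition 3.** *The map $F$ has exactly one fixed point.*

*Proof.* Iterating $F$ from the smallest and largest elements of $X$ yields fixed points $x\le x'$, and every fixed point lies between them. We mark quantities at $x'$ with a prime. Suppose that $\mathcal S=\{v_j:h'_j>h_j\}$ is nonempty.

A node of $\mathcal S$ is not high at $x$ and not low at $x'$. Therefore
$$\hat b_j\le\delta\le\hat b'_j\qquad(v_j\in\mathcal S). \tag{4}$$
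Consider an edge between $\mathcal S$ and its complement. Its outer counter is the same at $x$ and $x'$, and its inner counter is at least as large at $x'$. So its net flow out of $\mathcal S$ is at least as large at $x'$. By (1),
$$\sum_{v_j\in\mathcal S}\hat b'_j\le\sum_{v_j\in\mathcal S}\hat b_j .$$
Comparison with (4) forces equality in all these inequalities. Hence every node of $\mathcal S$ is regular at $x'$, and every edge between $\mathcal S$ and its complement has the same flow at both fixed points.

Now take $v_j\in\mathcal S$ and suppose that at $x'$ it points to a node outside $\mathcal S$. The rise from $h'_j-\delta$ to $h'_j$ strictly increased the outflow along $e'_j$. Since $h_j\le h'_j-\delta$ and the outer counter is unchanged, this edge has different flows at $x$ and $x'$, which we have excluded.

So at $x'$ every node of $\mathcal S$ points into $\mathcal S$. The pointers then contain a cycle, contrary to Proposition 2. Thus $\mathcal S$ is empty and $x=x'$. ∎

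Let $x^*$ be the fixed point. Let $f$ be its rounded flows, with balances $b_j$.

**Proposition 4.** *We have $b_j=0$ at regular nodes, $b_j\le0$ at low nodes, and $b_j>0$ at high nodes.*

*Proof.* By Proposition 2, the pointers form a forest whose roots are the low and high nodes. Let $\mathcal S_j$ consist of $v_j$ and all nodes whose pointers lead to it, and put $s_j=|\mathcal S_j|$.

Let $v_j$ be regular. The fractional balances in $\mathcal S_j$ sum to $s_j\delta$. All edges between $\mathcal S_j$ and its complement, other than $e_j$, carry integer flows. By (1), the net flow from $v_j$ along $e_j$ is an integer minus $s_j\delta$. Since $s_j\le n-1$, we have $s_j\delta<\frac12$. Rounding therefore moves exactly $s_j\delta$ more from $v_j$ to its parent. Edges outside the forest are unchanged.

Each node $v_j$ thus receives an additional $(s_j-1)\delta$ from its children. A regular node ends with
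$$b_j=\delta+(s_j-1)\delta-s_j\delta=0 .$$
A root ends with $b_j=\hat b_j+(s_j-1)\delta$. This is positive at a high node. At a low node it is an integer not exceeding $n\delta\le\frac12$, so it is at most zero. ∎

**Proposition 5.** *The assignment $f$ minimizes the total imbalance subject to the limits. If the instance is feasible, $f$ is feasible and has minimum cost.*

*Proof.* If no node is high, all balances are nonpositive. They sum to zero, so $\varepsilon=0$.

Suppose some node is high. Then another node has negative balance and is low. These two nodes have levels $H$ and $0$. Since $H=N(T+1)$, the sorted list of levels has a gap of at least $T+1$. Let $\mathcal S$ be the set of nodes above this gap.

By (C2) and (F2), edges leaving $\mathcal S$ are at their upper limits, and edges entering it are at their lower limits. The set $\mathcal S$ contains every high node and no low node. Proposition 4 and (1) give
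$$\frac\varepsilon2=\sum_{v_j\in\mathcal S}b_j=\sum_{e\in\mathcal E_{\mathcal S}^-}l_e-\sum_{e\in\mathcal E_{\mathcal S}^+}u_e>0 .$$
Under any assignment within the limits, the balances in $\mathcal S$ sum to at least this amount. So $\varepsilon$ is minimal and the instance is infeasible.

It remains to consider the cost. Let $e$ have $f_e=l_e+i$ and counter difference $z$. Let $a$ and $a'$ be the levels of its tail and head. By (C2), $|z-(a-a')|\le1$.

- If $f_e<u_e$, then $\hat f_e<f_e+1$, so $z<t_{e,i+1}+1$. Hence $a-a'<K\gamma_{e,i+1}+U+1$.
- If $f_e>l_e$, then $\hat f_e>f_e-1$, so $z>t_{e,i}$. Hence $a'-a<-K\gamma_{e,i}+1$.

Thus the level drops by less than $K\gamma+U+1$ along any residual arc of cost $\gamma$. Summing around a simple residual cycle of cost $\Gamma$ gives
$$K\Gamma>-n(U+1)\ge-K .$$
As $\Gamma$ is an integer, $\Gamma\ge0$. Theorem 1 completes the proof. ∎

**Proposition 6.** *In every admissible execution, the held packets equal $x^*$ from step $k_r$ onward, where $r=4mNH$.*

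*Proof.* We use the standard bracketing argument [8]. Let $\underline x^r$ and $\overline x^r$ be the $r$-th iterates of $F$ from the smallest and largest elements of $X$. We claim that from step $k_r$ onward the vector of held packets lies between them.

This is trivial for $r=0$. If it holds for $r$, monotonicity places all packets sent from step $k_r$ onward between $\underline x^{r+1}$ and $\overline x^{r+1}$. From step $k_{r+1}$ onward, only such packets are held. This proves the claim.

Both sequences are monotone. Until a sequence reaches a fixed point, the sum of its $2m$ entries changes by at least $\delta$ per iteration. By Proposition 3, both equal $x^*$ after $2mH/\delta=4mNH$ iterations. ∎

Propositions 5 and 6 prove Theorem 3.

**Remark 2.** The proofs use $U$ only as a bound on the widths $u_e-l_e$. Also, if the limits or costs change within the bounds $U$ and $C$, Theorem 3 applies afresh after the last change. No reset is needed.

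### B. Operation without Global Bounds

The algorithms of [1] assume a clean start and use no global bounds. Under a clean start, a simpler form of Algorithm 1 needs none either. Take $C=0$, allow all nonnegative integer heights, and let Step 1 choose the least height with $\beta_j\le0$. On a feasible instance this height exists, by (2) with $\mathcal S=\{v_j\}$.

**Proposition 7.** *Suppose the instance is feasible and all initial packets are zero. In every admissible execution, this variant reaches the same feasible assignment within $2mnU$ epochs. Its packets are integers in $[0,nU]$.*

*Proof.* Consider the following auxiliary process. Start with all heights zero. While some node has positive balance, raise the height of one such node by $1$. A node that has been raised never has negative balance afterward. So whenever a node is about to be raised, some other node has negative balance and level $0$.

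The node about to be raised has level at most $(n-1)U$. Otherwise there is a gap of at least $U+1$ below its level. The nodes above the gap have positive total balance, with outgoing edges at their upper limits and incoming edges at their lower limits. This contradicts (2). The process therefore ends with a feasible assignment and a vector $x^*$ of counters that are at most $nU$. The map $F$ of the variant is monotone and satisfies $F(x^*)\le x^*$.

Next we use the least action argument for abelian networks [17]. Let $h'$ be the heights at any fixed point. If the process has heights $h\le h'$ with $h_j=h'_j$, then the balance of $v_j$ is at most its balance under $h'$, which is nonpositive. So the process never exceeds $h'$, and every fixed point is at least $x^*$.

Hence $F$ maps the box $[0,x^*]$ into itself, and $x^*$ is its only fixed point there. The proof of Proposition 6 applies to this box. ∎

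## V. LAYERED INTEGER FLOW BALANCING ALGORITHM

The running time in Theorem 3 is proportional to $U$. We now reduce it by capacity scaling, for linear costs and in particular for $C=0$. Memoryless nodes cannot run the scaling phases in sequence, so they run them simultaneously. A large scaling base keeps the packets short. Put
$$B=N(C+1),\qquad L=\lceil\log_BU\rceil,\qquad W=N^2B .$$
For $i=0,\dots,L$, define the interval
$$I_e^i=\big[\lfloor l_e/B^i\rfloor,\ \lceil u_e/B^i\rceil\big].$$
A packet has one field for each layer $i$.

> **Algorithm 2: Layered Memoryless Flow Balancing**
>
> At every step, each node does the following for $i=L,L-1,\dots,0$.
>
> 1. If $i=L$, it sets $J_e^i=I_e^i$ for each incident edge. Otherwise it uses the flow $f_e^{i+1}$ that it has just computed and sets
> $$J_e^i=I_e^i\cap\big[Bf_e^{i+1}-W,\ Bf_e^{i+1}+W\big].$$
> 2. It applies Algorithm 1 to field $i$ of its held packets, with limits $J_e^i$, the given unit costs, and $2W$ in place of $U$. This yields field $i$ of its outgoing packets and the integer flows $f_e^i$.
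>
> It then sends the packets and reports the flows $f_e^0$.

The interval $BI_e^{i+1}$ contains $I_e^i$ and extends it by at most $B-1$ at each end. Since $f_e^{i+1}\in I_e^{i+1}$ at all times, $J_e^i$ is never empty. Its width is at most $2W$.

**Theorem 4.** *On a feasible instance with linear costs, Algorithm 2 reaches the same packets and the same minimum-cost feasible assignment in all admissible executions. It takes at most*
$$4mN^2(2W+1)(NC+1)(L+1)$$
*epochs, and its packets have $O(\log(NU(C+1)))$ bits.*

### A. Proof of Algorithm Completion

Dividing a feasible assignment by $B^i$ gives a real balanced assignment within $I^i$. By Theorem 1, every instance $I^i$ is feasible. We need the following standard proximity property.

**Proposition 8.** *If $f^{i+1}$ is optimal for $I^{i+1}$, then some optimal assignment for $I^i$ lies within $J^i$.*

*Proof.* Put $g=Bf^{i+1}$. By Theorem 1, $g$ is optimal among real balanced assignments within $BI^{i+1}$. Let $f$ be an optimal integer assignment for $I^i$ that minimizes $\|f-g\|_1$. Decompose $f-g$ into unit flows around simple cycles, each agreeing in sign with $f-g$ on its edges.

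Let $\chi$ be one of these cycles. The assignment $g+\chi$ lies between $g$ and $f$, hence within $BI^{i+1}$. So $\chi$ has nonnegative cost. If $f-\chi$ were within $I^i$, it would be optimal and closer to $g$. Therefore $\chi$ uses an edge on which $f_e$ is an endpoint of $I_e^i$ and $g_e$ lies beyond that endpoint.

On such an edge, $|f_e-g_e|\le B-1$, so at most $B-1$ of the cycles use it. There are thus at most $m(B-1)\le W$ cycles, and $\|f-g\|_\infty\le W$. ∎

*Proof of Theorem 4.* Layer $L$ runs Algorithm 1 on the feasible instance $I^L$. Suppose the layers above $i$ have converged and $f^{i+1}$ is optimal for $I^{i+1}$. From then on, both endpoints of each edge use the same fixed interval $J_e^i$. Theorem 3 applies to layer $i$, whatever packets that layer produced earlier. By Proposition 8, its limit is optimal for $I^i$.

Each layer takes at most $4mN^2(2W+1)(NC+1)$ epochs, and $I^0$ is the original instance. Each field has $O(\log B)$ bits, and $(L+1)\log B\le\log U+2\log B$. ∎

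For $C=0$ we have $W=N^3$, which gives Theorem 2(a).

## VI. LOWER BOUNDS ON THE PACKET LENGTH

Logarithmic lower bounds are known for self-stabilizing tasks such as electing a leader or building a tree, where the answer must be certified [24]. A feasible flow can be checked locally without any certificate, so different arguments are needed here. Throughout, $M=|\Sigma|$.

### A. Anonymous Nodes with Arbitrary Memory

The nodes may have infinitely many states. They may start in a prescribed state, count steps, and know $n$ exactly. We let every link initially contain one packet of each symbol. By duplicating these packets, the links can feed any finite sequence of inputs to any node.

Consider a family of nonempty sets $R_\lambda\subseteq\Sigma$, one per link. It is *closed* at a given moment if each node, from its present state, can send only symbols from the sets of its outgoing links while it is fed symbols from the sets of its incoming links. Such families adapt the nested boxes of [8], [21] to nodes with memory.

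**Proposition 9.** *If a family is closed at some moment, the execution has an admissible continuation that delivers only symbols of this family.*

*Proof.* Consider all finite continuations that use the family, together with a subfamily that is closed at the end of the continuation. Choose one whose subfamily $R'$ minimizes $\sum_\lambda|R'_\lambda|$. Follow it, and afterward deliver only symbols of $R'$. Then $R'$ stays closed.

At any later moment, for each link $\lambda$ and each $\alpha\in R'_\lambda$, some finite sequence of allowed inputs makes the sender transmit $\alpha$ on $\lambda$. Otherwise we could delete $\alpha$ from $R'_\lambda$. The set would remain nonempty, because the sender transmits something, and the family would remain closed. This contradicts minimality.

Go through the pairs $(\lambda,\alpha)$ cyclically forever. For each pair, feed the sender such a sequence, and feed the other nodes any allowed symbols. Always deliver the most recently sent copy of the chosen symbol. Every symbol of $R'_\lambda$ is sent infinitely often, so $\sigma_\lambda[k]\to\infty$. ∎

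**Proposition 10.** *If an anonymous algorithm solves the balancing problem on directed cycles with $n\ge3$ nodes and limits in $\{1,2\}$, then $M\ge(n+2)/4$.*

*Proof.* Number the two edges at every node in the same way. Call a node *ordinary* if both its edges have limits $[1,2]$. All ordinary nodes run one automaton from one state $s_0$.

Let $R=(R^+,R^-)$ be a pair of nonempty symbol sets, for the links along and against the cycle. Let $\mathrm{Out}(s,R)$ be the pair of sets of symbols that the automaton can ever send from state $s$ when it is fed from $R$.

*Step 1: shrinking the sets.* Put $R_0=(\Sigma,\Sigma)$. We maintain $\mathrm{Out}(s_r,R_r)\subseteq R_r$. Suppose that some state $s$, reachable from $s_r$ with inputs from $R_r$, has $\mathrm{Out}(s,R_r)\ne R_r$. Then set
$$s_{r+1}=s,\qquad R_{r+1}=\mathrm{Out}(s_{r+1},R_r)\subsetneq R_r . \tag{5}$$
The total size of the two sets starts at $2M$ and stays at least $2$. So the construction stops at an index $\rho\le2M-2$. From every state reachable from $s_\rho$ under $R_\rho$, the automaton can be made to send every symbol of $R_\rho$.

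*Step 2: freezing the flow.* We claim that some state $s^*$ reachable from $s_\rho$ under $R_\rho$ is frozen. This means that, under further inputs from $R_\rho$, the node can report only one value $f^*$ for its outgoing edge.

If no such state exists, some infinite sequence of inputs from $R_\rho$ changes the report infinitely often and makes the node send each symbol of $R_\rho$ infinitely often. Take the cycle in which all nodes are ordinary. Drive every node to $s_\rho$, and then feed all nodes this sequence. Each delivered symbol is sent infinitely often on its link, so delivering the latest copies gives an admissible execution. The instance is feasible but the reports do not converge, which proves the claim.

Let $\omega$ be the input sequence leading from $s_0$ through $s_1,\dots,s_\rho$ to $s^*$.

*Step 3: changing one edge.* Choose $f\in\{1,2\}$ with $f\ne f^*$, and give one edge the limits $[f,f]$. The only feasible assignment now has flow $f$ everywhere. For each node, let $d$ be its distance from the nearer endpoint of this edge, ignoring directions.

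Feed $\omega$ to the nodes with $d>\rho$. Feed a node with $1\le d\le\rho$ the prefix of $\omega$ that leads to $s_d$, followed by any symbols of $R_{d-1}$ until $\omega$ ends. Feed the two endpoints arbitrarily.

Now assign the sets $R_{\min\{d,\rho\}}$ to the links leaving a node at distance $d$. This family is closed:

- A node with $d=0$ is allowed to send anything.
- A node with $1\le d\le\rho$ has inputs in $R_{d-1}$, so its outputs are in $R_d$ by (5).
- A node with $d>\rho$ has inputs and outputs in $R_\rho$.

Proposition 9 gives an admissible execution in which every node with $d>\rho$ reports $f^*$ forever. Such a node exists if $n-2\ge2\rho+1$. Correctness therefore requires $n\le2\rho+2\le4M-2$. ∎

Taking $n=N$ proves Theorem 2(b).

### B. Memoryless Nodes with Identifiers

Now the rule of a node may depend on its identity and on the whole digraph. It still knows only the limits of its own edges. We combine the fact that two fixed points prevent convergence (compare [22]) with the rank argument for connectivity of [23].

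**Proposition 11.** *For every $p\ge3$ there is a digraph with $n=4p^2$ nodes, and in- and out-degrees at most $3$, with the following property. Every memoryless convergent algorithm that solves the balancing problem on it for limits in $\{1,2\}$ has $\log_2M\ge(\frac18-o(1))\log_2n$.*

*Proof. Step 1: uniqueness.* On a feasible instance, the limit of any admissible execution is a fixed point of the packet map, and its reported flows are feasible. There is no second fixed point. If there were, the links could deliver one fixed point at step $0$ and the other at step $1$, and afterward deliver each packet two steps after it is sent. The packets would alternate forever.

*Step 2: the network.* An undirected *crossbar* consists of $p$ row paths and $p$ column paths, all disjoint, with $p$ nodes each. A switch edge joins node $j$ of row $i$ to node $i$ of column $j$. It encodes a partition of $\{1,\dots,p\}$ with numbered blocks: switch $(i,j)$ is on exactly when $i$ belongs to block $j$.

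Take a left and a right crossbar, encoding partitions $\pi$ and $\pi'$. For each $i$, join the first nodes of their $i$-th rows. Add a demand edge between the last nodes of rows $1$ and $2$ on the left. Replace every undirected edge by two opposite directed edges, with these limits:

- $[1,1]$ in both directions for a switch that is off;
- $[2,2]$ in one direction and $[1,1]$ in the other for the demand edge;
- $[1,2]$ in both directions for all other edges.

The demand edge carries one net unit, which must return through edges of the last kind. So the instance is feasible exactly when $1$ and $2$ share a block of $\pi\vee\pi'$, the finest common coarsening of the two partitions. Let $A(\pi,\pi')$ be $1$ for feasible pairs and $0$ otherwise.

*Step 3: an upper bound on the rank of $A$.* The two sides are joined by $2p$ directed edges and $4p$ links. Let $z$ specify a flow in $\{1,2\}$ on each of these edges and a packet on each of these links.

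Put $\alpha_z(\pi)=1$ if packets can be assigned to the internal links of the left side so that two conditions hold, and put $\alpha_z(\pi)=0$ otherwise. First, given these packets and $z$, every left node sends the packets assigned to its outgoing links. Second, the reports of the left nodes agree with one another and with $z$, respect the limits, and balance every left node. Define $\alpha'_z(\pi')$ in the same way for the right side.

If $\alpha_z(\pi)\alpha'_z(\pi')=1$, the two assignments combine into a fixed point with feasible flows. By Step 1, a feasible instance has exactly one such $z$. An infeasible instance has none. Hence
$$A(\pi,\pi')=\sum_z\alpha_z(\pi)\,\alpha'_z(\pi'),\qquad\operatorname{rank}A\le4^pM^{4p}. \tag{6}$$

*Step 4: a lower bound on the rank.* Let $\mathcal P$ be the set of partitions that separate $1$ from $2$. For $\xi\in\mathcal P$, let $\nu(\xi)$ count the blocks containing neither element. Write $\xi\succeq\pi$ if $\xi$ is a coarsening of $\pi$.

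For $\pi\in\mathcal P$, color its blocks with $t\ge2$ colors, giving the blocks of $1$ and $2$ the colors $1$ and $2$. Counting these colorings by their color classes gives
$$t^{\nu(\pi)}=\sum_{\xi\in\mathcal P,\ \xi\succeq\pi}\ \prod_{i=1}^{\nu(\xi)}(t-1-i).$$
This is a polynomial identity, so it also holds at $t=1$. Therefore
$$\sum_{\xi\in\mathcal P,\ \xi\succeq\pi}(-1)^{\nu(\xi)}\nu(\xi)!$$
equals $1$ for $\pi\in\mathcal P$. For any other partition $\pi$, the sum is empty.

Apply this to $\pi\vee\pi'$. On $\mathcal P\times\mathcal P$, the matrix with entries $1-A(\pi,\pi')$ equals $Z\Delta Z^{\mathsf T}$. Here $Z(\pi,\xi)$ indicates $\xi\succeq\pi$, and $\Delta$ is diagonal with entries $(-1)^{\nu(\xi)}\nu(\xi)!\ne0$. In a suitable order, $Z$ is triangular with unit diagonal. Thus $\operatorname{rank}A\ge|\mathcal P|-1$.

The number $|\mathcal P|$ is at least the number of partitions of $p-2$ elements, which is $2^{(1-o(1))p\log_2p}$. With (6), this gives $\log_2M\ge(\frac14-o(1))\log_2p$. ∎

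For the dependence on $U$, take a directed triangle with limits $[1,U]$, $[1,U]$ and $[f,f]$. One node does not know $f$ and must compute it from the two packets it holds. Hence $M^2\ge U$. Together with Proposition 11, this proves Theorem 2(c).

## VII. ILLUSTRATIVE EXAMPLES

Consider the cycle $v_1\to v_2\to v_3\to v_1$ with $N=3$, $U=2$ and $C=0$, so that $\delta=\frac16$. Every node gives its outgoing edge the number $0$.

First let the limits, in this order, be $[1,2]$, $[1,2]$ and $[2,2]$. The fixed point of Algorithm 1 has heights $(\frac56,\frac46,0)$ and fractional flows $(\frac{11}6,\frac{10}6,2)$. Nodes $v_1$ and $v_2$ are regular, and their pointers lead to the low node $v_3$. The first two flows fall short of an integer by $\delta$ and $2\delta$, as in Proposition 4. Rounding gives the feasible assignment $(2,2,2)$.

Now let all three limits be $[1,2]$. If Step 1 required $\beta_j\le0$, the heights $(0,0,0)$ and $(1,1,1)$ would both give fixed points, with all flows equal to $1$ and to $2$, respectively. Stale packets could then make the network alternate between them forever. With the tolerance $\delta$, the second fixed point disappears. Started there with timely delivery, the heights fall by $\frac16$ per step until they reach zero.

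## VIII. CONCLUSIONS

We have shown that anonymous nodes with known bounds $N$ and $U$ can compute exact integer flows while remembering only their last received packets. They can do so from arbitrary initial data, over bidirectional links that delay, drop, reorder and duplicate packets, as long as old packets eventually give way to newer ones. The packet length $O(\log(NU))$ is optimal up to a constant factor among deterministic memoryless convergent algorithms. When $U$ is polynomial in $N$, it is also optimal up to a constant factor among all deterministic anonymous algorithms.

Several questions remain. The lower bounds use corrupted initial packets, and they do not cover randomized algorithms or nodes that have both identifiers and memory. The running times have high degree in $N$, and they are polynomial in the cost bound $C$ instead of its logarithm. It would be useful to know the fastest convergence that logarithmic packets allow.
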